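# Complex Structure Amplifies Tag Noise: The Exact Worst-Case Rate for Efficient CRF Learning, Assuming Noisy Parity Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been argued that complex output structures make training sensitive to noise, in a way that weight regularization cannot repair. We prove a sharp worst-case form of this claim. Consider a well-specified chain conditional random field (CRF) whose factors cover $k$ consecutive tags. The training tags are corrupted independently by a known, invertible confusion matrix $M$ with positive entries. We define a constant $\Lambda(M)>1$ by small semidefinite programs. Assuming that learning parity with noise is hard, polynomial-time learners need $\Lambda(M)^k$ training sentences in the worst case, and this many suffice, up to factors polynomial in the sentence length, dimension and weight norm. For statistical query algorithms the lower bound is unconditional. For binary tags flipped at rate $\eta$, the constant is $(1-2\eta)^{-2}$. The exponential factor disappears if the tags are clean or if computation is unlimited. A noise-corrected form of structure regularization decoding attains the rate while selecting the scope from data.

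## 1 Introduction

A structured prediction model, such as a conditional random field [3], scores several output tags at once. The number of tags that a factor covers is its *dependency scope*. A larger scope gives a more expressive model, but often not a more accurate one.

Sun et al. [1], extending Sun [2], attribute this to *structure-based overfitting*. In their account, complex structures expose training to the noise in the data, and controlling the weights does not remove the problem. They propose structure regularization decoding (SR decoding), which combines separately trained models of different scopes. They support the account with a generalization bound that grows with the scope.

An upper bound cannot show that complex structure is harmful. In fact, with clean tags, convex training has guarantees that do not depend on the scope once the feature and weight norms are fixed [4]. This leaves the central questions open. Does the scope have a cost of its own? How large is it? Can a better regularizer avoid it?

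We answer these questions for chain CRFs under independent tag noise with a known, positive, invertible confusion matrix. Each additional tag in the scope multiplies the worst-case number of training sentences by an explicit constant $\Lambda$. The cost is computational. Exhaustive search avoids it, but if noisy parity is hard, no polynomial-time method does. This holds whatever loss, regularizer, architecture or decoder the method uses, and even if it has enough time for exact inference.

The contributions are as follows.

- **The rate.** We identify $\Lambda$ for every such confusion matrix and every tag set. For well-specified tasks, the sample complexity of efficient learning is $\Lambda^k$ up to polynomial factors (Theorems 5 and 8). The lower bound is the main result. It assumes the hardness of noisy parity for general algorithms, and it is unconditional for statistical query algorithms. We also prove an exponential statistical query bound, with half the exponent, for separable binary tasks under symmetric noise (Theorem 10).

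- **The method.** A noise-corrected form of SR decoding obtains the best of the bounds for the individual scopes, up to a selection term with no exponential factor (Corollary 6). With the lower bound, this places the largest reliably usable scope near $\log m/\log\Lambda$ for $m$ training sentences.

Section 2 describes the method and Section 3 states the results. Section 4 evaluates $\Lambda$ for symmetric noise. Sections 5 and 6 give related work and conclusions. All proofs are in Appendix A.

## 2 Noise-Corrected Structure Regularization Decoding

### 2.1 Noise-Corrected Training

Let $\Sigma=\{0,\dots,q-1\}$ be the tag set, with $q\ge2$. An input $x$ has a gold tag sequence $y\in\Sigma^n$. A feature map of scope $k$ consists of vectors $\phi_i(x,z)\in\mathbb R^d$ of norm at most 1, for $1\le i\le n-k+1$ and $z\in\Sigma^k$. It defines the CRF
$$
p_w(y\mid x)=\frac{\exp\langle w,\Phi(x,y)\rangle}{Z_w(x)},\qquad 
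\Phi(x,y)=\sum_i\phi_i(x,y_i,\dots,y_{i+k-1}).
$$
The *marginal decoder* of a CRF outputs a most probable tag at each position.

Training data contain a noisy sequence $\tilde y$ in place of $y$. Given $(x,y)$, the tags $\tilde y_i$ are independent, and $\tilde y_i=b$ with probability $M(y_i,b)$. The confusion matrix $M$ is known and invertible. Write $W=M^{-1}$ and define
$$
\hat\phi_i(x,\tilde z)=\sum_{z\in\Sigma^k}W^{\otimes k}(\tilde z,z)\,\phi_i(x,z),\qquad
\hat\Phi(x,\tilde y)=\sum_i\hat\phi_i(x,\tilde y_i,\dots,\tilde y_{i+k-1}).
$$
Since $MW=I$, the vector $\hat\Phi(x,\tilde y)$ is an unbiased estimate of $\Phi(x,y)$. This correction is standard [5–8]. In the same way,
$$
\hat\ell(h;x,\tilde y)=1-\frac1n\sum_{i=1}^nW(\tilde y_i,h(x)_i)
$$
is an unbiased estimate of the fraction of tags that a tagger $h$ gets wrong.

### 2.2 SR Decoding for Noisy Sequence Labeling

Following [1], we train one model for each scope and add their scores in decoding. Let $\Phi^{(j)}$ be a feature map of scope $j$. The step size below uses the constant $\Lambda$ of Definition 1.

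**Algorithm 1.** The input is $2m$ noisy sentences, a radius $B$, and a finite list $\mathcal L\subset\mathbb R^k$ that contains the $k$ coordinate vectors.

1. For each $j\le k$, start at $w=0$ and make one pass over the first $m$ sentences. At each sentence set
$$
w\leftarrow w-\frac{B}{2n\sqrt{m\Lambda^j}}\Big(\mathbb E_{y'\sim p_w(\cdot\mid x)}\Phi^{(j)}(x,y')-\hat\Phi^{(j)}(x,\tilde y)\Big)
$$
and project onto the ball $\|w\|\le B$. Let $w_j$ be the average of the $m$ points at which the updates were computed.
2. For $\lambda\in\mathcal L$, let $h_\lambda$ be the marginal decoder of the CRF with score $\sum_j\lambda_j\langle w_j,\Phi^{(j)}(x,y)\rangle$.
3. Return the $h_\lambda$ with the smallest average $\hat\ell$ on the other $m$ sentences.

With the forward–backward algorithm, the running time is polynomial in $m,n,d,q^k$ and $|\mathcal L|$.

## 3 Theoretical Analysis: Structure Complexity vs. Noise Amplification

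We first fix the setting and define $\Lambda$. We then give the upper bounds and show that the factor $\Lambda^k$ in them is necessary.

### 3.1 Problem Settings

A *task* consists of a distribution $D$ of pairs $(x,y)$, a feature map of scope $k$, and a radius $B$. Its *size* is $s=\max(n,d,B)$. A learner receives $n,k,d,B$ and $m$ independent pairs $(x,\tilde y)$, with each $x$ presented as its table of feature vectors. It may output any tagger $h$, not necessarily a CRF.

The risk is measured against the clean tags:
$$
R(h)=\mathbb E\,\frac1n\sum_{i=1}^n\mathbf 1[h(x)_i\ne y_i].
$$
The *excess risk* $\mathcal E(h)$ is $R(h)$ minus the smallest risk of any tagger. The *approximation error* is
$$
A=\min_{\|w\|\le B}\mathbb E_x\,\mathrm{KL}\big(D(\cdot\mid x)\,\|\,p_w(\cdot\mid x)\big).
$$
The task is *well specified* if $A=0$.

A learner is *efficient* if training and prediction take time polynomial in $m$, $s$ and $q^k$. This allows exact inference. Real numbers are rounded to polynomially many bits, and we omit the resulting exponentially small errors.

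The matrix $M$ is fixed, and constants may depend on it. We call $M$ *positive* if all its entries are positive. We write $\kappa=\max_{b,c}|W(b,c)|$. For a law $\mu$ on tag strings, $\tilde\mu$ denotes the law after the noise is applied.

### 3.2 The Noise Amplification Factor

**Definition 1 (Noise amplification factor).** Let
$$
\Lambda=\Lambda(M)=\max_{a\in\Sigma}\ \max_{\xi_0,\dots,\xi_{q-1}}\ \sum_{b\in\Sigma}M(a,b)\Big\|\sum_{c\in\Sigma}W(b,c)\,\xi_c\Big\|^2,
$$
where the $\xi_c$ range over the unit ball of $\mathbb R^q$.

For each $a$, this is a semidefinite program in the $q\times q$ Gram matrix of the $\xi_c$. The objective is convex in each $\xi_c$, so the maximum is attained at unit vectors. Although $\Lambda$ is defined from a single tag, it controls windows of every length.

**Lemma 2 (Variance vs. scope).** *For features of scope $k$ and every clean window $z\in\Sigma^k$,*
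$$
\mathbb E\big[\|\hat\phi_i(x,\tilde z)\|^2\ \big|\ x,z\big]\le\Lambda^k .
$$
*Moreover, $\Lambda\ge1$ always, $\Lambda(I)=1$, and $\Lambda>1$ if $M$ is positive.*

The next lemma is a converse. It uses the same constant to hide one bit in a window.

**Lemma 3 (Hiding vs. scope).** *Suppose $\Lambda^K\ge8$. There are laws $\mu_0,\mu_+,\mu_-$ on $\Sigma^K$ such that $\mu_+$ and $\mu_-$ have disjoint supports and $\Delta=(\tilde\mu_+-\tilde\mu_-)/2$ satisfies*
$$
\sum_{z\in\Sigma^K}\frac{\Delta(z)^2}{\tilde\mu_0(z)}\le2\Lambda^{-K}\qquad(\text{with }0/0=0).
$$

### 3.3 Upper Bounds on the Excess Risk

With unlimited computation, the scope has no cost of its own.

**Theorem 4 (Risk with unlimited computation).** *For every invertible $M$, there is a learner that achieves, on every task,*
$$
\mathbb E\,\mathcal E(h)\le\sqrt{2A+4/m}+2\kappa\sqrt{\frac{2d\ln(2+4nBm)}{m}} .
$$

This learner searches exponentially many weight vectors. For the efficient training of Section 2, the sample size is in effect divided by $\Lambda^k$.

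**Theorem 5 (Risk vs. scope).** *For every invertible $M$ and every task of scope $k$, the marginal decoder $h$ of the model trained in step 1 of Algorithm 1 satisfies*
$$
\mathbb E\,\mathcal E(h)\le\Big(2A+4nB\sqrt{\Lambda^k/m}\Big)^{1/2}.
$$
*In particular, $16n^2B^2\Lambda^k/\epsilon^4$ sentences give expected excess risk at most $\epsilon$ on a well-specified task.*

For clean tags we have $\Lambda=1$, and the scope again drops out.

**Corollary 6 (Risk of SR decoding).** *Let $M$ be invertible, and let $A_j$ be the approximation error of $\Phi^{(j)}$. The output of Algorithm 1 satisfies*
$$
\mathbb E\,\mathcal E(h)\le\min_{j\le k}\Big(2A_j+4nB\sqrt{\Lambda^j/m}\Big)^{1/2}+2\kappa\sqrt{\frac{2\ln(2|\mathcal L|)}{m}} .
$$

The last term has no factor $\Lambda^k$, because the Hamming loss involves one tag at a time. Thus the scope can be selected cheaply from noisy data.

### 3.4 The Limit of Efficient Learning

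We use the standard assumption that learning parity with noise is hard [9]. Hardness at any smaller constant noise rate implies the following version.

**Assumption 7 (Noisy parity).** *Draw $u\in\{0,1\}^N$ uniformly. Draw polynomially many independent pairs $(x,v)$, where $x\in\{0,1\}^N$ is uniform and the bit $v$ equals $\langle u,x\rangle\bmod2$ with probability $2/3$. Every polynomial-size circuit family has advantage $o(1)$ in distinguishing these pairs from uniformly random pairs.*

We also consider statistical query algorithms, which access the data only through estimates of expectations. Given a function $f(x,\tilde y)\in[0,1]$ with mean $p$, the oracle $\mathrm{VSTAT}(m)$ may return any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$. This is the accuracy that $m$ samples provide [10].

**Theorem 8 (Efficient learning vs. scope).** *Let $M$ be positive and invertible. Let $N$ be sufficiently large, and let $k$ satisfy $N^3\le\Lambda^k\le2^{N/4}$. There are well-specified tasks $D_u$, $u\in\{0,1\}^N$, of scope $k$, with $d=N+1$, $n=O(Nk^2)$ and $s\le N^9$, such that the following hold whenever*
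$$
m\le\Lambda^k/N^3 .
$$

*(a) Suppose Assumption 7 holds. Fix an efficient learner and a constant $C$. For all sufficiently large $N$ and all such $k$ with $\Lambda^k\le N^C$, the learner, given $m$ sentences, has expected excess risk greater than $1/20$ on some $D_u$.*

*(b) Unconditionally, every algorithm that makes at most $2^{N/2}$ queries to $\mathrm{VSTAT}(m)$ has expected excess risk greater than $1/20$ on some $D_u$, for some valid oracle.*

By Theorem 4, the same tasks can be learned to any fixed accuracy from $O(N\log N)$ noisy sentences with unlimited computation.

**Corollary 9 (The exact rate).** *Let $M$ be positive and invertible, and suppose Assumption 7 holds. Consider the numbers $\lambda\ge1$ for which some efficient learner reaches expected excess risk $1/20$ on all well-specified tasks from $\lambda^k\,\mathrm{poly}(s)$ sentences. The smallest such number is $\Lambda(M)$.*

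The idea is easiest to see for binary tags with flip rate $\eta$. Store a bit as the parity of $K$ otherwise random tags. A factor can read the bit exactly, but the noisy tags carry it with correlation only $(1-2\eta)^K$. With far fewer than $(1-2\eta)^{-2K}$ sentences, the bit behaves as a latent variable. A CRF with enough latent variables can generate noisy parities.

For a general $M$, Lemma 3 takes the place of the parity. Its guarantee is relative to a third law $\mu_0$, so the window must sometimes be drawn from $\mu_0$. Adding $\mu_0$ to the same factor with a fixed weight would fail, since its probability would then depend on the unknown weights and could reveal them. We instead place the informative window at a random position among decoys (Lemma 15). This loses only a factor $O(k)$.

Read in terms of $k$, Theorem 5 handles all well-specified tasks with scope up to $\log_\Lambda m-O(\log s)$. In its range of parameters, Theorem 8 gives hard tasks at scope $\log_\Lambda m+O(\log s)$. No efficient form of weight regularization moves this boundary, and neither does SR decoding.

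### 3.5 Separable Tasks

The gold tags in Theorem 8 are random given the input. An exponential cost remains when they are deterministic.

Call a task *separable* if some $w$ with $\|w\|\le B$ satisfies $\langle w,\Phi(x,y)-\Phi(x,y')\rangle\ge1$ for all $y'\ne y$, almost surely. With clean tags, the structured perceptron makes at most $4n^2B^2$ mistakes, whatever the scope [11].

Multiplying $w$ by $n\ln q+\ln(1/\epsilon)$ gives $-\ln p_w(y\mid x)\le\epsilon$. Hence Theorems 4 and 5 apply to separable tasks, with this larger radius and $A\le\epsilon$.

**Theorem 10 (Separable tasks vs. scope).** *Let binary tags be flipped at rate $\eta\in(0,1/2)$, and fix $\delta\in(0,1/2)$. There is $c>0$ such that the following holds for all large $k$ and all odd $d\ge k/c$. There is a family of separable tasks with $n=k$ and $B=kd$ such that every algorithm making at most $2^{cd}$ queries to*
$$
\mathrm{VSTAT}\big((1-2\eta)^{-(1-\delta)k}\big)
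$$
*has expected risk at least $1/2-\delta$ on some task in the family, for some valid oracle.*

Here $\Lambda=(1-2\eta)^{-2}$, so this lower bound is $\Lambda^{(1-\delta)k/2}$. It does not match the upper bound $\Lambda^k$.

## 4 An Example: Symmetric Noise

Suppose each tag is wrong with probability $\eta<1/2$, and all wrong tags are equally likely. Put $\rho=1-q\eta/(q-1)$, the smallest singular value of $M$.

**Proposition 11 (Amplification vs. error rate).** *For symmetric noise,*
$$
\Lambda=1+\frac{4\eta(1-\eta)}{\rho^2}.
$$

For small $\eta$, each additional tag in the scope therefore costs a factor of about $1+4\eta$, for every tag set.

Table 1 compares $\Lambda$ with three natural guesses: the inverse probability that a tag is clean, the squared spectral norm of $W$, and the squared largest absolute row sum of $W$.

| $\eta$ | $1/(1-\eta)$ | $\rho^{-2}$ | $\Lambda$ | $(1+2\eta/\rho)^2$ |
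|---|---|---|---|---|
| 0.05 | 1.05 | 1.12 | **1.21** | 1.22 |
| 0.20 | 1.25 | 1.66 | **2.07** | 2.30 |
| 0.40 | 1.67 | 3.31 | **4.17** | 6.02 |

*Table 1: Values for $q=9$ tags, calculated from the formulas. None of the three guesses gives the correct rate.*

## 5 Related Work

Generalization bounds for structured prediction have been derived from stability [1, 2, 4] and from factor graph complexity [12]. Bello et al. [13] give information-theoretic lower bounds. By Theorem 4, an information-theoretic argument alone cannot produce the factor $\Lambda^k$.

Correcting a loss by inverting the noise is well established [5–7]. The closest work is that of Raghunathan et al. [8]. They train CRFs from indirect supervision through unbiased estimates of the sufficient statistics, and they show that this is cheaper, but statistically less efficient, than maximizing the marginal likelihood. Step 1 of Algorithm 1 is a stochastic gradient version of their approach. Our results determine the worst-case exponential rate of this statistical loss under tag noise. Under Assumption 7, they show that every efficient method shares it.

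Halfspaces can be learned efficiently under random label noise [14]. Diakonikolas et al. [15] prove statistical query hardness for multiclass linear classifiers, using singular confusion matrices. Our matrices are invertible, and they are arbitrary apart from being positive. Noisy parity also gives running time lower bounds for recovering the unknown graph of a high-order Markov random field [16]. In our setting the graph is a known chain, and the clean problem is easy. Gaps between the sample sizes of efficient and inefficient learners were shown for other problems in [17, 18].

The proofs use several earlier ideas. Splitting a bit into shares to protect it from noisy observation is the masking method of Chari et al. [19], and the use of a linear code in Theorem 10 is related to wiretap coding [25]. Hidden units that represent parity appear in work on restricted Boltzmann machines [20, 21]. Duality between estimators and pairs of hard distributions is developed by Polyanskiy and Wu [22]. The product argument for semidefinite programs is familiar from XOR games [23], and the rounding is Nesterov's [24]. The new steps are the identification of $\Lambda$ as the exact rate and the decoy construction that realizes it inside a chain CRF.

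## 6 Conclusions

For well-specified chain CRFs with a known, positive, invertible confusion matrix, a dependency scope of $k$ costs efficient learners a factor $\Lambda(M)^k$ in training data, up to polynomial factors and assuming that noisy parity is hard. This gives a precise sense in which the thesis of Sun et al. [1] is correct. The effect requires both noisy tags and limited computation.

The lower bounds concern constructed tasks whose scope grows at least logarithmically with their size. They do not predict the behavior of a low-order tagger on a particular corpus. The exact rate remains open for separable tasks and for confusion matrices with zero entries.

## Appendix A Proof

We use one published theorem and two standard lemmas.

**Theorem 12 (Nesterov [24]).** *Let $Q$ and $X$ be positive semidefinite matrices of the same size, and let $X$ have unit diagonal. Some vector $\sigma$ with entries $\pm1$ satisfies $\sigma^\top Q\sigma\ge\frac2\pi\operatorname{tr}(QX)$.*

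**Lemma 13 (Decoding and selection).**

*(i) The marginal decoder of a model $p$ has excess risk at most $\big(2\,\mathbb E_x\mathrm{KL}(D(\cdot\mid x)\|p(\cdot\mid x))\big)^{1/2}$.*

*(ii) Let $\hat h$ minimize the average of $\hat\ell$ on $m$ sentences over a fixed finite set $\mathcal H$ of taggers. Then $\mathbb E R(\hat h)\le\min_{h\in\mathcal H}R(h)+2\kappa\sqrt{2\ln(2|\mathcal H|)/m}$.*

**Proof.** (i) Fix $x$ and a position. Let $\pi$ and $\pi'$ be the true and model marginals there, with maximizers $a$ and $a'$. If $a\ne a'$, then
$$
\pi(a)-\pi(a')\le[\pi(a)-\pi'(a)]+[\pi'(a')-\pi(a')]\le\|\pi-\pi'\|_1 .
$$
By Pinsker's inequality, the right side is at most $\sqrt{2\,\mathrm{KL}(D(\cdot\mid x)\|p(\cdot\mid x))}$. Average and apply Jensen's inequality.

(ii) The loss $\hat\ell$ has mean $R(h)$ and lies in $[1-\kappa,1+\kappa]$. By Hoeffding's lemma, the expected largest absolute deviation over $\mathcal H$ is at most $\kappa\sqrt{2\ln(2|\mathcal H|)/m}$. The minimizer loses at most twice the largest deviation. ∎

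The next lemma is a version of the pairwise correlation argument of [10].

**Lemma 14 (Statistical queries).** *Let $P_\varnothing$ and $P_u$, $u\in\mathcal U$, be laws on a finite set, where $P_\varnothing$ has full support. Put*
$$
\chi(u,u')=\sum\frac{(P_u-P_\varnothing)(P_{u'}-P_\varnothing)}{P_\varnothing}.
$$
*Suppose $\chi(u,u)\le\gamma$, and $\chi(u,u')\le\varepsilon$ for $u\ne u'$. Suppose the data law for $u$ is within total variation $\varepsilon$ of $P_u$. If $m\le1/(10\varepsilon)$, then for each query $f$, the value $\mathbb E_{P_\varnothing}f$ is a valid answer of $\mathrm{VSTAT}(m)$ for all but $2\gamma/\varepsilon$ values of $u$.*

**Proof.** Let $p_0=\mathbb E_{P_\varnothing}f$ and $V=p_0(1-p_0)\ge\operatorname{Var}_{P_\varnothing}f$. If $V=0$, then $f$ is constant and there is nothing to prove.

Suppose $r$ values of $u$ satisfy $\mathbb E_{P_u}f-p_0>\sqrt{2\varepsilon V}$. Summing over them and applying Cauchy–Schwarz gives
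$$
2\varepsilon Vr^2\le V(r\gamma+r^2\varepsilon),
$$
so $r\le\gamma/\varepsilon$. The same holds for deviations of the other sign.

For any remaining $u$, let $p$ be the true mean of $f$, and let $g=|p-p_0|$. Then $g\le\sqrt{2\varepsilon V}+\varepsilon$ and $V\le p(1-p)+g$. Hence
$$
g^2\le4\varepsilon p(1-p)+4\varepsilon g+2\varepsilon^2 .
$$
If $g>10\varepsilon$, the last two terms sum to less than $g^2/2$, and so $g^2\le8\varepsilon p(1-p)$. In either case the answer $p_0$ is valid. ∎

### A.1 Proofs for the Amplification Factor

Let $Q_a=W^\top\operatorname{diag}(M(a,\cdot))\,W$, which is positive semidefinite. Passing to Gram matrices and using semidefinite duality gives
$$
\Lambda=\max_a\ \max\{\operatorname{tr}(Q_aX):X\succeq0,\ X_{cc}\le1\}
=\max_a\ \min\{\operatorname{tr}E:E\text{ diagonal},\ E\succeq Q_a\}.\tag{1}
$$
Both programs are strictly feasible, so their values agree and are attained.

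**Proof of Lemma 2.** By (1), there are diagonal matrices $E_a\succeq Q_a$ with $\operatorname{tr}E_a\le\Lambda$. For $z\in\Sigma^k$, put $Q_z=\bigotimes_jQ_{z_j}$ and $E_z=\bigotimes_jE_{z_j}$. Replacing one factor at a time shows that $Q_z\preceq E_z$. Writing $\phi=\phi_i(x,\cdot)$, we get
$$
\mathbb E\big[\|\hat\phi(\tilde z)\|^2\mid x,z\big]
=\sum_{z',z''}Q_z(z',z'')\langle\phi(z'),\phi(z'')\rangle
\le\sum_{z'}E_z(z',z')\|\phi(z')\|^2\le\operatorname{tr}E_z\le\Lambda^k .
$$

For the other claims, take scalars $\xi_c=\pm1$ that are not all equal. If $b\sim M(a,\cdot)$, then $(W\xi)(b)$ has mean $\xi_a=\pm1$, so $\Lambda\ge1$. The vector $W\xi$ is not constant, because $M$ maps constant vectors to constant vectors. If $M$ is positive, $(W\xi)(b)$ therefore has positive variance, and $\Lambda>1$. The value $\Lambda(I)=1$ is immediate from the definition. ∎

**Proof of Lemma 3.** Let $a$ and $X$ attain the maximum in (1), where $X$ has unit diagonal. Let $\mu_0$ be the point mass at $z_0=(a,\dots,a)\in\Sigma^K$. Treat laws as column vectors, and write $\mathbf M=M^{\otimes K}$ and $\mathbf W=W^{\otimes K}$. Then $\tilde\mu=\mathbf M^\top\mu$ for every law $\mu$. Put
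$$
Q=Q_a^{\otimes K}=\mathbf W^\top\operatorname{diag}(\tilde\mu_0)\mathbf W .
$$
We have $\operatorname{tr}(QX^{\otimes K})=\Lambda^K$. Theorem 12 gives a sign vector $\sigma$ with $\sigma^\top Q\sigma\ge\frac2\pi\Lambda^K$. After negating $\sigma$ if necessary, $\sigma(z_0)=1$.

Since $\mathbf W\mathbf 1=\mathbf 1$, we have $Q\mathbf 1=\mathbf W^\top\tilde\mu_0=\mu_0$. Put $f=\sigma-\mathbf 1$ and $\nu=Qf$. Then $\mathbf 1^\top\nu=f(z_0)=0$, and
$$
V:=f^\top Qf=\sigma^\top Q\sigma-1\ge\Big(\frac2\pi-\frac18\Big)\Lambda^K\ge\frac{\Lambda^K}2 .
$$
Also $\|\nu\|_1\ge\sigma^\top\nu=f^\top\nu=V$.

Let $\mu_+$ and $\mu_-$ be the positive and negative parts of $2\nu/\|\nu\|_1$. They have disjoint supports, and they are probability laws because $\nu$ sums to zero. Finally,
$$
\Delta=\frac{\mathbf M^\top\nu}{\|\nu\|_1}=\frac{\operatorname{diag}(\tilde\mu_0)\mathbf Wf}{\|\nu\|_1},
\qquad\text{so}\qquad
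\sum_z\frac{\Delta(z)^2}{\tilde\mu_0(z)}=\frac V{\|\nu\|_1^2}\le\frac1V\le2\Lambda^{-K}.\qquad∎
$$

**Proof of Proposition 11.** Let $\tau=1-\rho$, and let $\Pi$ be the matrix with all entries $1/q$. Then $M=\rho I+\tau\Pi$ and $W=(I-\tau\Pi)/\rho$. For unit vectors $\xi_c$ with average $\bar\xi$, the objective of Definition 1, multiplied by $\rho^2$, is
$$
\rho\|\xi_a-\tau\bar\xi\|^2+\frac\tau q\sum_b\|\xi_b-\tau\bar\xi\|^2
=1+\rho^2-\|\rho\xi_a+\tau\bar\xi\|^2 .
$$
The vector $\rho\xi_a+\tau\bar\xi=\sum_cM(a,c)\xi_c$ has norm at least $(1-\eta)-\eta$. Equality holds when $\xi_c=-\xi_a$ for all $c\ne a$. Hence $\rho^2\Lambda=1+\rho^2-(1-2\eta)^2$. ∎

### A.2 Proofs of the Upper Bounds

**Proof of Theorem 4.** The ball $\|w\|\le B$ has a net of radius $1/(nm)$ with at most $(1+2nBm)^d$ points. Since $\|\Phi\|\le n$,
$$
|\ln p_w(y\mid x)-\ln p_{w'}(y\mid x)|\le2n\|w-w'\| .
$$
So some point of the net has expected divergence at most $A+2/m$. Let the learner minimize the average of $\hat\ell$ over the marginal decoders of the net points, and apply both parts of Lemma 13. ∎

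**Proof of Theorem 5.** The function $F(w)=\mathbb E_x\mathrm{KL}(D(\cdot\mid x)\|p_w(\cdot\mid x))$ is convex. Let $w^*$ minimize it on the ball, so that $F(w^*)=A$.

The update direction $g_t$ at the iterate $w^{(t)}$ is an unbiased estimate of $\nabla F(w^{(t)})$. By Lemma 2 and Minkowski's inequality,
$$
(\mathbb E\|g_t\|^2)^{1/2}\le n+n\Lambda^{k/2}\le G:=2n\Lambda^{k/2}.
$$
With step size $\gamma=B/(G\sqrt m)$,
$$
\|w^{(t+1)}-w^*\|^2\le\|w^{(t)}-w^*\|^2-2\gamma\langle g_t,w^{(t)}-w^*\rangle+\gamma^2\|g_t\|^2 .
$$
Sum over $t$, take expectations, and use convexity. The average iterate $\bar w$ satisfies
$$
\mathbb EF(\bar w)-A\le\frac{B^2}{2\gamma m}+\frac{\gamma G^2}2=2nB\sqrt{\Lambda^k/m}.
$$
Lemma 13(i) and Jensen's inequality give the result. ∎

**Proof of Corollary 6.** Condition on the first $m$ sentences and apply Lemma 13(ii). The list contains the marginal decoder of each individual model, and Theorem 5 bounds the expected excess risk of each of these. ∎

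### A.3 Proof of the Main Lower Bound

In this subsection $M$ is positive. Put $K=k-4$, so that $\Lambda^K\ge8$ for large $N$. Take $\mu_0$, $\mu_\pm$ and $\Delta$ from Lemma 3, and define
$$
\Gamma=\frac1{\min_{a,b}M(a,b)},\qquad\beta=\frac1{2\Gamma},\qquad T=1+\lceil K\log_2\Lambda\rceil,
$$
$$
\mu_1=\frac{\mu_++\mu_-}2,\qquad\mu_{\rm dec}=\beta\mu_0+(1-\beta)\mu_1 .
$$

A *unit* consists of *slots* $z_1,\dots,z_T\in\Sigma^K$ and *counter tags* $c_0,\dots,c_T$. Define two laws $U_+$ and $U_-$ on units as follows. Draw $J$ uniformly from $\{1,\dots,T\}$ and set $c_i=\mathbf 1[i\ge J]$. Draw $z_J$ from $\mu_+$ or $\mu_-$, respectively. Draw the other slots, the decoys, independently from $\mu_{\rm dec}$. Let $U=(U_++U_-)/2$.

**Lemma 15 (A unit hides its sign).** *We have*
$$
\chi^2(\tilde U_\pm\,\|\,\tilde U)\le\zeta:=(8\Gamma^2+1)\,T\Lambda^{-K}=O(k\Lambda^{-k}).
$$
*The same bound holds for every mixture of $\tilde U_+$ and $\tilde U_-$.*

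**Proof.** For a real function $f$ and a positive function $g$ on a finite set, write $[f;g]=\sum f^2/g$. This quantity is nonincreasing in $g$ and multiplicative over tensor products. By Cauchy–Schwarz,
$$
\Big[\sum_\alpha f_\alpha;\sum_\alpha g_\alpha\Big]\le\sum_\alpha[f_\alpha;g_\alpha].\tag{2}
$$

Call a slot *active* if it is slot $J$, or if it is a decoy drawn from the component $\mu_1$. For $j\in S$, the probability that $J=j$ and that the active set is $S$ equals
$$
\pi(S)=T^{-1}(1-\beta)^{|S|-1}\beta^{T-|S|}.
$$
Let $C_j$ be the law of the noisy counter when $J=j$. Define
$$
g_{j,S}=\pi(S)\;C_j\otimes\bigotimes_{i\in S}\tilde\mu_1\otimes\bigotimes_{i\notin S}\tilde\mu_0,
$$
with each factor placed at its own slot. Define $f_{j,S}$ in the same way, but with $\Delta$ at slot $j$. Then
$$
\tilde U=\sum_{(j,S)}g_{j,S},\qquad\tilde U_\pm-\tilde U=\pm\sum_{(j,S)}f_{j,S}.
$$

Give each pair $(j,S)$ a *partner*. If $S=\{j\}$, the partner is the pair itself. Otherwise it is $(l,S\setminus\{j\})$, where $l$ is an element of $S\setminus\{j\}$ nearest to $j$. Each pair is the partner of at most $T$ pairs, namely itself and those obtained by adding one element to its set. Thus $T^{-1}\sum_{(j,S)}g_{\mathrm{partner}(j,S)}\le\tilde U$, and (2) gives
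$$
\chi^2(\tilde U_\pm\|\tilde U)\le T\sum_{(j,S)}\big[f_{j,S};g_{\mathrm{partner}(j,S)}\big].\tag{3}
$$

If $S=\{j\}$, the summand is at most $\pi(S)$, because $|\Delta|\le\tilde\mu_1$. These summands total at most $\beta^{T-1}\le\Lambda^{-K}$.

Otherwise, $\pi(S\setminus\{j\})=\pi(S)\beta/(1-\beta)$. The clean counters for $j$ and $l$ differ in $|j-l|$ tags, so $[C_j;C_l]\le\Gamma^{|j-l|}$. The slot factors agree except at slot $j$. By Lemma 3, the summand is
$$
\pi(S)\frac{1-\beta}\beta\,[C_j;C_l]\,[\Delta;\tilde\mu_0]\le\pi(S)\cdot4\Gamma\Lambda^{-K}\cdot\Gamma^{|j-l|}.
$$

Fix $j$. The event $|j-l|=r$ requires all other slots at distance less than $r$ from $j$ to be inactive. When the event is possible, there are at least $r-1$ such slots, so its probability is at most $\beta^{r-1}$. Hence these summands total at most
$$
4\Gamma\Lambda^{-K}\sum_{r\ge1}\beta^{r-1}\Gamma^r=8\Gamma^2\Lambda^{-K}.
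$$
Substituting both totals into (3) proves the bound. The claim for mixtures follows by convexity. ∎

**Proof of Theorem 8.** The hypothesis $\Lambda^k\le2^{N/4}$ gives $k=O(N)$.

*Step 1: an ideal model.* The input $x$ is uniform on $\{0,1\}^N$. For $u\in\{0,1\}^N$, let $t=\langle u,x\rangle$, computed over the integers.

The tag sequence consists of $4N$ units followed by a *tail*. The units are indexed by $(j,1)$ and $(j,2)$ for $0\le j<2N$. Each unit is interleaved with copies of a common tag $v$, in the order
$$
v\;c_0\;z_1\;v\;c_1\;z_2\;\cdots\;z_T\;v\;c_T .
$$
The tail consists of further copies of $v$ and occupies half of the sentence. Thus $n=8N(TK+2T+2)=O(Nk^2)$.

The weight of a sequence is a product of factors. Indicator factors enforce the following conditions.

- The copies of $v$ lie in $\{0,1\}$, and consecutive copies agree.
- In each unit, $c_0=0$ and $c_T=1$.
- In each unit, $(c_{i-1},c_i)\in\{(0,0),(0,1),(1,1)\}$.

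Slot $i$ of a unit has the factor
$$
\begin{cases}
\mu_+(z_i)e^{\theta}+\mu_-(z_i)e^{-\theta}&\text{if }(c_{i-1},c_i)=(0,1),\\
\mu_{\rm dec}(z_i)&\text{otherwise.}
\end{cases}
$$
The number $\theta$ depends on the unit and on the copy of $v$ that precedes the slot:
$$
(\theta_{j,1},\theta_{j,2})=
\begin{cases}
\big(N(t-j),\,N(t-j)\big)&\text{if }v\equiv j\pmod2,\\
\big(2N(t-j),\,0\big)&\text{otherwise.}
\end{cases}
$$
Every factor lies within $K+4=k$ consecutive positions.

Given $(x,v)$, the units are independent. Each has total weight $2T\cosh\theta$, and its law is a mixture of $U_+$ and $U_-$. Dividing by $\prod_j4T^2\cosh(2N(t-j))$ shows that the probability of $v$ is proportional to
$$
\prod_{j\equiv v\ (\mathrm{mod}\ 2)}r(t-j),\qquad
r(i)=\frac{\cosh^2(Ni)}{\cosh(2Ni)}=\frac12\Big(1+\frac1{\cosh(2Ni)}\Big).
$$
For each value of $v$ the product has $N$ terms. We have $r(0)=1$, and $r(i)=\frac12(1+O(e^{-2N}))$ for every other integer $i$. Since $0\le t<2N$,
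$$
\Pr[v\equiv t\ (\mathrm{mod}\ 2)\mid x]=\tfrac23+O(Ne^{-2N}).\tag{4}
$$

*Step 2: a CRF of polynomial size.* The supports of $\mu_+$ and $\mu_-$ are disjoint. So every factor has the form $\psi e^{\sigma\theta}$, where $\psi\in[0,1]$ and $\sigma\in\{0,\pm1\}$ depend on the tags but not on $x$ or $u$. Also $|\theta|\le4N^2$.

Replace every $\psi$ by $\max(\psi,e^{-L})$, where $L=n\ln q+4N^2n+2N$. There are at most $n$ slots, so the weight of any sequence increases by at most $e^{-L+4N^2n}$. The total increase is at most $e^{-2N}$. The ideal partition function is at least 1, so the law of $y$ changes by at most $e^{-2N}$ in total variation. Let $D_u$ be the resulting distribution.

The logarithm of each new factor is a linear function of $(u,1)$. Its coefficient vector is computed from $x$ and the tags, and has norm $O(L)=O(N^5)$. There are $O(n)=O(N^3)$ factors.

Assign each factor to a window that contains it. Add the coefficient vectors within each window, and divide by a common bound $B_0=O(N^8)$ on their norms. This gives features of norm at most 1 that do not depend on $u$. Under $D_u$, the tags follow the CRF with weight vector $B_0(u,1)$. Hence $D_u$ is well specified with $d=N+1$ and $B=B_0\sqrt{N+1}$, and $s\le N^9$ for large $N$.

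*Step 3: simulating the noisy tags.* Let $P_u$ be the following law of $(x,v,\tilde y)$. The pair $(x,v)$ is a noisy parity sample, as in Assumption 7. The sequence $y$ is drawn from the ideal model given $(x,v)$, and is then corrupted.

By (4) and Step 2, this experiment can be coupled with $D_u$ so that the two agree except with probability $O(Ne^{-2N})$. We regard $v$ as an extra coordinate that learners and queries ignore.

Let $\mathrm{Sim}(v)$ be the law of the noisy sequence when all units are drawn independently from $U$ and all copies equal $v$. This law does not depend on $x$ or $u$. By Lemma 15 and the independence of the units,
$$
\chi^2\big(P_u(\cdot\mid x,v)\,\|\,\mathrm{Sim}(v)\big)\le(1+\zeta)^{4N}-1\le\varepsilon:=8N\zeta .\tag{5}
$$
The last step uses $N\zeta=O(N^2\Lambda^{-k})=O(1/N)$. For $m\le\Lambda^k/N^3$, we also have
$$
m\varepsilon=O(1/N).\tag{6}
$$

Let $R_{\rm tail}(h)$ be the average error of $h$ on the tail. The excess error at each position is nonnegative. Predicting $t\bmod2$ has error $1/3+o(1)$ at each tail position. Therefore
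$$
\mathcal E(h)\ge\tfrac12\big(R_{\rm tail}(h)-\tfrac13\big)-o(1).\tag{7}
$$

*Step 4: proof of (a).* Suppose the claim fails for infinitely many $N$. For each such $N$, fix $k$ and $m$ for which the learner has expected excess risk at most $1/20$ on every $D_u$. We build a distinguisher that takes $m+1$ pairs $(x_i,v_i)$.

1. For $i\le m$, compute the feature table of $x_i$ and draw $\tilde y_i$ from $\mathrm{Sim}(v_i)$.
2. Run the learner on these sentences, within its time bound, to obtain $h$.
3. Choose a uniformly random tail position. Accept if $h(x_{m+1})$ equals $v_{m+1}$ there.

Since $\Lambda^k\le N^C$, both $m$ and $q^k$ are polynomial in $N$. The tables of $\mu_0$ and $\mu_\pm$ can be stored in the circuit, so the distinguisher has polynomial size.

On uniformly random pairs, it accepts with probability at most $1/2$. On noisy parity pairs, compare the simulated training set with a true one. By (5), (6), the inequality $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, their total variation distance is at most
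$$
\sqrt{m\varepsilon/2}+O(mNe^{-2N})=o(1).
$$
By (7), the distinguisher then accepts with probability at least $\frac23-\frac1{10}-o(1)$. Its advantage is at least $\frac1{15}-o(1)$, and its random bits can be fixed without reducing this advantage. This contradicts Assumption 7.

*Step 5: proof of (b).* Under $P_\varnothing$, let $x$ and $v$ be uniform and independent, and let $\tilde y\sim\mathrm{Sim}(v)$. This law has full support. The density of $(x,v)$ under $P_u$, relative to $P_\varnothing$, is
$$
g_u=1+\tfrac13(-1)^{v+\langle u,x\rangle},\qquad\text{and}\qquad
\mathbb E_{P_\varnothing}[g_ug_{u'}]=1+\tfrac19\mathbf 1[u=u'].
$$
For each $(x,v)$, Cauchy–Schwarz and (5) give
$$
\sum_{\tilde y}\frac{P_u(\tilde y\mid x,v)\,P_{u'}(\tilde y\mid x,v)}{\mathrm{Sim}(v)(\tilde y)}\le1+\varepsilon .
$$
Hence $1+\chi(u,u')\le(1+\varepsilon)\,\mathbb E_{P_\varnothing}[g_ug_{u'}]$. So $\chi(u,u')\le\varepsilon$ for $u\ne u'$, and $\chi(u,u)\le1$.

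We have $\varepsilon\ge\Lambda^{-k}\ge2^{-N/4}$, which exceeds the coupling error of Step 3. By (6), Lemma 14 applies for large $N$.

Let the oracle answer $\mathbb E_{P_\varnothing}f$ whenever this is valid, and the true mean otherwise. Fix the random bits of the algorithm, and consider the run in which all answers are $\mathbb E_{P_\varnothing}f$. This is the actual run for all but $2^{N/2}\cdot2/\varepsilon=o(2^N)$ values of $u$, and its output $h$ does not depend on $u$.

For $x\ne0$ and uniform $u$, the bit $v$ is uniform under $P_u$. So the tail error, averaged over $u$, is at least $1/2-o(1)$. By (7), the excess risk, averaged over $u$ and the random bits, is at least $1/12-o(1)>1/20$. ∎

**Proof of Corollary 9.** Theorem 5 shows that $\lambda=\Lambda$ is achievable. Suppose $1\le\lambda<\Lambda$, and that an efficient learner succeeds with $\lambda^kp(s)$ sentences, where $p$ is an increasing polynomial. Take $k=\lceil C'\ln N\rceil$, with $C'$ so large that $(\Lambda/\lambda)^k\ge N^3p(N^9)$ for all large $N$. On the tasks of Theorem 8, the learner then uses at most $\Lambda^k/N^3$ sentences. This contradicts part (a). ∎

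### A.4 Proof for Separable Tasks

**Proof of Theorem 10.** Put $\rho=1-2\eta$, and let $|\cdot|$ denote Hamming weight.

*The code.* Choose $\alpha>0$ so small that, for large $k$, fewer than $e^{\delta^2k/8}$ vectors in $\mathbb F_2^k$ have weight at most $\alpha k$. If $G$ is a uniformly random invertible $k\times k$ matrix over $\mathbb F_2$ and $\omega\ne0$, then $G^\top\omega$ is a uniform nonzero vector. By Hoeffding's inequality, its weight is below $(\frac12-\frac\delta4)k$ with probability at most $e^{-\delta^2k/8}$. So some invertible $G$ satisfies
$$
|G^\top\omega|\ge\Big(\frac12-\frac\delta4\Big)k\qquad\text{whenever }0<|\omega|\le\alpha k .\tag{8}
$$

*The weight vectors.* Choose $r_0\in(0,\delta^2]$ with $1+r_0\le\rho^{-\delta/4}$ and $2r_0^\alpha\le\rho$. Random choice gives a set $\mathcal U\subset\{\pm1\}^d$ of size at least $2^{c_1d}$ with $|\langle u,u'\rangle|\le r_0d/2$ for all $u\ne u'$. Here $c_1>0$ depends only on $r_0$.

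For uniform $\xi\in\{\pm1\}^d$, let
$$
r_{uu'}=\mathbb E\big[\operatorname{sign}\langle u,\xi\rangle\operatorname{sign}\langle u',\xi\rangle\big].
$$
The two-dimensional Berry–Esseen theorem gives $r_{uu'}=\frac2\pi\arcsin(\langle u,u'\rangle/d)+O(d^{-1/2})$, uniformly over distinct $u,u'\in\mathcal U$. Thus $|r_{uu'}|\le r_0$ for large $d$.

*The tasks.* The input is $x=(x_1,\dots,x_k)$, with independent uniform $x_i\in\{\pm1\}^d$. For $u\in\mathcal U$, define $y=y_u(x)\in\mathbb F_2^k$ by
$$
(-1)^{(Gy)_i}=\operatorname{sign}\langle u,x_i\rangle\qquad(1\le i\le k).
$$
There is a single window, with features
$$
\phi(x,y')=\frac1{k\sqrt d}\sum_i(-1)^{(Gy')_i}x_i .
$$
Since $d$ is odd, $|\langle u,x_i\rangle|\ge1$. So $w=k\sqrt d\,u$ separates the task, and $\|w\|=kd$.

*The correlations.* Let $P_u$ be the law of $(x,\tilde y)$, and let $P_\varnothing$ be uniform. Then
$$
\frac{P_u}{P_\varnothing}(x,\tilde y)=\sum_{S\in\mathbb F_2^k}\rho^{|S|}(-1)^{S\cdot\tilde y}(-1)^{S\cdot y_u(x)}.
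$$
Substitute $S=G^\top\omega$. Orthogonality in $\tilde y$ and independence of the $x_i$ give
$$
\chi(u,u')=\sum_{\omega\ne0}\rho^{2|G^\top\omega|}\,r_{uu'}^{|\omega|}.
$$
In particular $\chi(u,u)\le2^k$. For $u\ne u'$, split the sum at $|\omega|=\alpha k$ and use (8):
$$
\chi(u,u')\le\rho^{(1-\delta/2)k}(1+r_0)^k+2^kr_0^{\alpha k}\le\varepsilon:=2\rho^{(1-3\delta/4)k}.
$$
For large $k$ we have $\rho^{-(1-\delta)k}\le1/(10\varepsilon)$, so Lemma 14 applies.

Fix the random bits of the algorithm, and use the oracle of Step 5 above. The algorithm outputs one fixed tagger $h$ for all but
$$
2^{cd}\cdot2^{k+1}/\varepsilon\le2^{cd}(2/\rho)^k
$$
values of $u$. Since $k\le cd$, these form at most a $\delta/4$ fraction of $\mathcal U$ when $c$ is small and $k$ is large.

*The risk.* Each function $(-1)^{y_u(x)_i}$ is a product of the signs $\operatorname{sign}\langle u,x_j\rangle$ over a nonempty set of indices $j$ that does not depend on $u$. For distinct $u$, these functions therefore have correlation at most $r_0$. Their average over $\mathcal U$ has $L^2$ norm at most $(r_0+1/|\mathcal U|)^{1/2}\le\sqrt2\,\delta$.

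By Cauchy–Schwarz, the error of $h$ at every position, averaged over $u$, is at least $\frac12-\delta/\sqrt2$. The average risk of the algorithm is thus at least $\frac12-\delta/\sqrt2-\delta/4\ge\frac12-\delta$. ∎
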